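\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathbb F}
\newcommand{\Pa}{\mathbb P}
\newcommand{\Sq}{\mathbb S}
\newcommand{\tPa}{\widetilde{\mathbb P}}
\newcommand{\tSq}{\widetilde{\mathbb S}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title[Deciding positivity in partially commuting variables]{Deciding positivity of trigonometric polynomials in partially commuting variables}
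\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider trigonometric polynomials in finitely many unitary variables, two of which commute when they are adjacent in a graph $\Gamma$. We prove that positivity in all unitary representations is decidable if and only if $\Gamma$ has no induced path or cycle on four vertices. These are also exactly the graphs for which strict positivity is decidable, for which the positive polynomials of bounded degree form a semialgebraic set, and for which positivity can be tested in bounded dimension. The classification extends to all Artin groups. For instance, positivity over the braid group $B_n$ is decidable exactly when $n\le 3$.

Undecidability already occurs in the span of three polynomials. Over the group of the path, the sets $\{m\in\NN: A_0+mA_1+m^2A_2\succeq0\}$ with integral $A_i$ are exactly the complements of the recursively enumerable sets. Over $\FF_2\times\FF_2$, the group of the cycle, they are exactly the $\Pi^0_2$ sets. Thus positivity over $\FF_2\times\FF_2$ is $\Pi^0_2$-complete.

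The main tool is an estimate by which two polynomial conditions on a vector transport its entire spectral measure. It provides a clock for running a counter machine inside one linear system over the group ring.
\end{abstract}

\maketitle

\section{Introduction}

Nonnegativity of a trigonometric polynomial on the circle can be settled by a finite computation, and the Fej\'er--Riesz theorem supplies a certificate of known degree. In several commuting variables strictly positive polynomials still factor \cite{Dr04}. The degree bound is lost, but Tarski's theorem continues to decide positivity \cite{BCR98}. In freely noncommuting variables the degree bound returns \cite{Mc01,He02,JKLM26}, and positivity is decidable once more; see also \cite{FNT14}.

Less is known when only some of the variables commute, which is the situation of Bell inequalities. Klep, Levenson and McCullough \cite{KLM25} factor strictly positive polynomials on the product of a free semigroup, or a free product of copies of $\ZZ_2$, with a finitely generated group. Their degree bound in the first factor is optimal. On the other hand, Mehta, Slofstra and Zhao \cite{MSZ23} show that positivity on a product of two free groups is $\Pi^0_1$-hard, and so undecidable.

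In this paper we determine all patterns of commutation for which positivity is decidable. Besides the product of two free groups there is exactly one further obstruction: four unitaries in a row, each commuting with the next. We also find the exact complexity of positivity for both obstructions. We fix some terminology before stating the results.

\subsection{Notation}

For a finite simple graph $\Gamma$, the \emph{right-angled Artin group} $G_\Gamma$ has a generator for each vertex and a relation $st=ts$ for each edge $\{s,t\}$. The group of an induced subgraph is a retract, hence a subgroup, of $G_\Gamma$. The path and the cycle on four vertices give
\[
 \Pa=\langle a,b,c,d \mid ab=ba,\ bc=cb,\ cd=dc\rangle
\]
and its quotient by the relation $ad=da$,
\[
 \Sq=\langle b,d\rangle\times\langle a,c\rangle\cong\FF_2\times\FF_2 .
\]
A graph is \emph{chordal} if it has no induced cycle on four or more vertices.

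A \emph{(trigonometric) polynomial} over a group $G$ is an element $A$ of $\CC[G]$, or of $M_K(\CC[G])$ if it is matrix-valued. Its \emph{degree} is the largest word length in its support. We call $A$ \emph{positive}, written $A\succeq0$, if $\langle\pi(A)v,v\rangle\ge0$ for all unitary representations $\pi$ of $G$ and all vectors $v$. We call it \emph{strictly positive}, written $A\succ0$, if the inequality is strict whenever $v\ne0$. By \cite[Proposition 2.1]{KLM25}, this means that $A-\eps\succeq0$ for some $\eps>0$. The letter $\pi$ is usually omitted.

Both properties are preserved by group homomorphisms. If $A$ is supported in a subgroup $H\le G$, then each holds over $H$ if and only if it holds over $G$, because a representation of $H$ is contained in the restriction of the representation it induces.

A set $S\subseteq\NN=\{0,1,2,\dots\}$ is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Pi^0_2$ if there is a computable family of Turing machines $\mathsf T_{m,k}$ such that
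\begin{equation}\label{e:Pi2}
 S=\{m: \mathsf T_{m,k}\text{ halts for every }k\in\NN\}.
\end{equation}
We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement.

\subsection{Main results}

\begin{theorem}\label{t:main}
For a finite simple graph $\Gamma$ and $G=G_\Gamma$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\Gamma$ has no induced path or cycle on four vertices.
\item Positivity of elements of $\ZZ[G]$ is decidable.
\item Strict positivity of elements of $\ZZ[G]$ is decidable.
\item For each $r$, the positive elements of $\CC[G]$ of degree at most $r$ form a semialgebraic set.
\item An element of $\CC[G]$ that is positive definite in every finite-dimensional unitary representation is strictly positive.
\item For each $r$ there is an $N$ such that an element of $\CC[G]$ of degree at most $r$ is positive as soon as it is positive semidefinite in all unitary representations of dimension at most $N$.
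\end{enumerate}
When {\rm(i)} holds, {\rm(ii)--(vi)} hold for $K\times K$ matrix-valued polynomials too, with $N$ computable from $r$ and $K$.
\end{theorem}

The second theorem measures how badly these properties fail. Say that $S\subseteq\NN$ is \emph{represented over $G$} if there are self-adjoint $A_0,A_1,A_2\in\ZZ[G]$ with
\[
 S=\{m\in\NN: A_0+mA_1+m^2A_2\succeq0\}.
\]
The square is needed, since a linear pencil is positive on an interval.

\begin{theorem}\label{t:sets}
Let $\Gamma$ be a finite simple graph.
\begin{enumerate}[\rm(a)]
\item If $\Gamma$ has no induced path or cycle on four vertices, then every set represented over $G_\Gamma$ is finite or cofinite.
\item Otherwise every $\Pi^0_1$ set is represented over $G_\Gamma$. If $\Gamma$ is chordal, no other set is represented, and positivity in $\ZZ[G_\Gamma]$ is $\Pi^0_1$-complete.
\item If $\Gamma$ has an induced cycle on four vertices, then the represented sets are exactly the $\Pi^0_2$ sets, and positivity in $\ZZ[G_\Gamma]$ is $\Pi^0_2$-complete.
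\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:Artin}
For a finitely generated Artin group $G$, each of the conditions {\rm(ii)--(vi)} of Theorem~\ref{t:main} holds if and only if $G$ is subgroup separable.
\end{corollary}

These statements are proved in Section~\ref{s:proofs}.

\begin{remark}
For the cycle, negative results of the kind in Theorem~\ref{t:main} were known. The closest is \cite{MSZ23}, whose hard instances have growing degree. We follow that paper in comparing a large multiple of a sum of squared relations with one further square. In the language of Bell scenarios, see \cite{Sl19} for the need for infinite dimensions, \cite{FMS21} for undecidability of membership in a fixed scenario, \cite{GJL26} for the failure of semialgebraicity, and \cite{FKM25} for undecidability of exact bounds on game values. What is new here is the path, the resulting classification, and the description of the represented sets in Theorem~\ref{t:sets}.
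\end{remark}

\begin{remark}
In several other respects $\Pa$ is well behaved. Its finite-dimensional representations detect positivity \cite[Proposition 6.14]{FFW26}, so universal norms in $\ZZ[\Pa]$ can be computed to any precision \cite{FNT14}. Its subgroup membership problem is decidable; see \cite{Ka26}. The graphs in Theorem~\ref{t:main}(i) are those for which Lohrey and Steinberg \cite{LS08} found \emph{submonoid} membership to be decidable. Their theorem is not used below.
\end{remark}

\begin{remark}
By \cite{HM04} or \cite[Corollary 1.11]{KLM25}, $A\succeq0$ if and only if for every $k\ge1$ there exists a factorization $A+\frac1k=B^*B$. Theorem~\ref{t:sets}(c) says that over $\FF_2\times\FF_2$ no criterion has a simpler logical form. Its proof uses Lin's theorem $\mathsf{MIP}^{\mathrm{co}}=\mathsf{coRE}$ \cite{Lin25}, on which Theorem~\ref{t:main} and Corollary~\ref{c:Artin} do not depend. For graphs that are not chordal but have no induced cycle on four vertices, we prove undecidability without determining its exact level.
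\end{remark}

\subsection{Further results and guide to the paper}

Section~\ref{s:quad} proves the positive statements for every group obtained from the trivial group by free products, direct products with $\ZZ$, and finite extensions. Section~\ref{s:clock} contains the transport estimate, Lemma~\ref{l:transport}. Section~\ref{s:machines} uses it to encode the whole run of a counter machine in a finite linear system, with the error bound of Proposition~\ref{p:stable}. In Section~\ref{s:games} the machine is made to test infinitely many nonlocal games. Section~\ref{s:proofs} deduces the main results, and Section~\ref{s:examples} treats braid groups, Bell algebras and some other groups.

\section{Quadrature in bounded dimension}\label{s:quad}

In this section we bound the dimension of the representations needed to test positivity. The arguments are quantitative forms of familiar ones: Carath\'eodory's theorem as it is used for quadrature rules, and the compressions in \cite{Ch80,EL92,Mc01,FNT14}.

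Let $G$ be a group with a finite symmetric generating set $\Sigma$ containing $1$. We say that $G$ has \emph{bounded quadrature} if there is a computable nondecreasing function $N$ with the following property. For each unitary representation $\pi$ on $\cH$ and each subspace $\cH_0\subseteq\cH$ of finite dimension $n$, there is a unitary representation $\sigma$ on a space $\cK\supseteq\cH_0$, with $\dim\cK\le N(n)$, such that $\sigma(s)$ and $\pi(s)$ have the same compression to $\cH_0$ for every $s\in\Sigma$.

\begin{lemma}\label{l:words}
If $G$ has bounded quadrature, then the compressions to $\cH_0$ of all words of length at most $r$ can be matched in dimension at most $N(n|\Sigma|^r)$. In particular, the property does not depend on $\Sigma$.
\end{lemma}

\begin{proof}
Apply the definition to the span $\cH_r$ of the spaces $\pi(w)\cH_0$ with $|w|\le r$. Suppose $\zeta$ and $\pi(s)\zeta$ lie in $\cH_r$. The projection of $\sigma(s)\zeta$ to $\cH_r$ is $\pi(s)\zeta$, which has the same norm as $\sigma(s)\zeta$. Hence $\sigma(s)\zeta=\pi(s)\zeta$. By induction $\sigma(w)$ and $\pi(w)$ agree on $\cH_0$ for $|w|\le r$.
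\end{proof}

\begin{proposition}\label{p:closure}
The class of groups with bounded quadrature contains the trivial group. It is closed under free products, direct products with $\ZZ$, and passage to overgroups of finite index.
\end{proposition}

\begin{proof}
For the trivial group take $\cK=\cH_0$.

Let $G=G_1*G_2$, generated by $\Sigma_1\cup\Sigma_2$. The hypothesis gives representations of $G_i$ on spaces $\cK_i\supseteq\cH_0$. Take $\dim\cK_2$ copies of the first and $\dim\cK_1$ copies of the second. The resulting spaces have equal dimension, and each contains $\cH_0$ in its first summand. Identifying them by a unitary that fixes $\cH_0$ gives the required representation of $G$, of dimension at most $N_1(n)N_2(n)$.

Let $G=G_1\times\langle t\rangle$ and $\Sigma=\Sigma_1\cup\{t^{\pm1}\}$. Consider the set $\mathcal C$ of tuples $(V^*\pi(s)V)_{s\in\Sigma}$, where $\pi$ is a unitary representation on some $\cH$ and $V:\CC^n\to\cH$ satisfies $\operatorname{tr}V^*V=1$. It is a continuous affine image of the state space of $M_n(C^*(G))$. Thus it is a compact convex subset of a real vector space of dimension $k=2n^2|\Sigma|$, and each of its extreme points comes from a pure state. For a pure state $\pi$ is irreducible, so $\pi(t)$ is a scalar. The hypothesis on $G_1$, applied to the range of $V$, therefore realizes each extreme point in dimension at most $N_1(n)$. By Carath\'eodory's theorem and direct sums, every point of $\mathcal C$ is realized in dimension at most $(k+1)N_1(n)$. Apply this to $n^{-1/2}$ times an isometry onto $\cH_0$. Since $1\in\Sigma$, the new $V$ is again $n^{-1/2}$ times an isometry.

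Finally, let $G_1\le G$ have left coset representatives $g_1,\dots,g_k$. Write $sg_j=g_{s\cdot j}\gamma(s,j)$ with $\gamma(s,j)\in G_1$. Let $V$ be the inclusion of $\cH_0$ and put $V_j=\pi(g_j)^{-1}V$, so that
\[
 V^*\pi(s)V=V_{s\cdot j}^*\,\pi(\gamma(s,j))\,V_j\qquad(1\le j\le k).
\]
Lemma~\ref{l:words} gives a representation $\sigma$ of $G_1$, of computably bounded dimension, that matches the compressions of all $\gamma(s,j)$, $s\in\Sigma$, to the span of the ranges of the $V_j$. In the induced representation $s$ maps $\be_j\otimes\zeta$ to $\be_{s\cdot j}\otimes\sigma(\gamma(s,j))\zeta$. Its compression by the isometry $k^{-1/2}\sum_j\be_j\otimes V_j$ is $V^*\pi(s)V$.
\end{proof}

\begin{corollary}\label{c:tame}
A finitely presented group with bounded quadrature satisfies {\rm(ii)--(vi)} of Theorem~\ref{t:main}, also for matrix-valued polynomials and with a computable dimension bound.
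\end{corollary}

\begin{proof}
Let $A\in M_K(\CC[G])$ have degree at most $r$, and let $v=(v_1,\dots,v_K)$ be a unit vector in some representation. Apply Lemma~\ref{l:words} to the span of the $v_i$. The number $\langle Av,v\rangle$ is then attained at a unit vector in a representation of dimension at most $N(K|\Sigma|^r)$. This proves (v) and (vi). The unitary representations of a given dimension form a real algebraic set defined over $\QQ$. So $A\succeq0$ and $A\succ0$ are expressed by computable first-order formulas over the reals in the coefficients of $A$. Tarski's theorem gives (ii)--(iv).
\end{proof}

\section{A clock built from four unitaries}\label{s:clock}

This section shows how the relations of $\Pa$ let two polynomial conditions control all Lipschitz functions of one variable.

For a group element or a unitary $g$ put
\[
 h(g)=\tfrac14(2-g-g^{-1}).
\]
This is a positive contraction. Conversely, every positive contraction $Z$ equals $h(g)$ for the unitary $g=\exp(i\arccos(1-2Z))$. We may thus define a representation by prescribing $h(g)$ in place of $g$. Throughout,
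\[
 x=h(b),\qquad y=h(c),\qquad u=da .
\]

\begin{lemma}\label{l:transport}
Let $a,b,c,d$ be unitaries satisfying the relations of $\Pa$. If $f:[0,1]\to\mathbb R$ has Lipschitz constant $L$, then for every vector $\zeta$,
\[
 \|f(x)u\zeta-uf(x/2)\zeta\|\le L\big(\|(x-y)u\zeta\|+\|(y-x/2)a\zeta\|\big).
\]
\end{lemma}

\begin{proof}
Since $d$ commutes with $y$ and $a$ commutes with $x$,
\[
 f(x)u\zeta-uf(x/2)\zeta=\big(f(x)-f(y)\big)u\zeta+d\big(f(y)-f(x/2)\big)a\zeta .
\]
Since $x$ commutes with $y$, the joint functional calculus gives $(f(x)-f(y))^2\preceq L^2(x-y)^2$. The same holds for the pair $y$, $x/2$.
\end{proof}

We regard the spectral value $x=2^{-n}$ as the time $n$. Let $f$ vanish outside $(\frac12,2)$, satisfy $f(1)=1$, and be linear on $[\frac12,1]$ and on $[1,2]$. For $n\ge-1$ and $0\le t\le 1$ put $f_n(t)=f(2^nt)$. Then $f_{-1}=0$. For $n\ge0$, the function $f_n$ takes values in $[0,1]$, has Lipschitz constant $2^{n+1}$, and satisfies
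\begin{equation}\label{e:fn}
 f_n(t/2)=f_{n-1}(t),\qquad f_n(1)=[n=0].
\end{equation}
Moreover $f_n$ vanishes outside $(2^{-n-1},2^{1-n})$, and $\sum_{n\ge0}f_n=1$ on $(0,1]$. Consequently, for each integer $s\ge1$ and each vector $\zeta$,
\begin{equation}\label{e:sum}
 \|x^s\zeta\|\le\sum_{n\ge0}2^{s(1-n)}\|f_n(x)\zeta\| .
\end{equation}

The \emph{standard representation} of $\Sq$ acts on $\ell^2(\ZZ)\otimes\ell^2(\ZZ)$, with $b,d$ on the first factor and $a,c$ on the second. Both $d$ and $a$ are the shift $\be_n\mapsto\be_{n+1}$. Both $x$ and $y$ are diagonal with $n$th entry $2^{-n}$. Here and below, diagonal entries are specified for $n\ge0$ and are zero for $n<0$. Observe that, for $n\ge0$,
\begin{equation}\label{e:standard}
 (x-y)u(\be_n\otimes\be_n)=0,\qquad (y-x/2)a(\be_n\otimes\be_n)=0 .
\end{equation}

\begin{proposition}\label{p:infinite}
Let $A=B_1^*B_1+B_2^*B_2+B_3^*B_3\in\QQ[\Pa]$, where
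\[
 B_1=(1-x)(1-u/2),\qquad B_2=(x-y)u,\qquad B_3=(y-x/2)a .
\]
Then $A$ is positive definite in every finite-dimensional unitary representation of $\Pa$, but it is not strictly positive over $\Sq$.
\end{proposition}

\begin{proof}
Suppose all $B_i\xi=0$ and put $\eta=\xi-\frac12u\xi$. Then $x\eta=\eta$. Lemma~\ref{l:transport} and \eqref{e:fn} give $f_n(x)\xi=[n=0]\eta+\frac12uf_{n-1}(x)\xi$, so $f_n(x)\xi=2^{-n}u^n\eta$. In finite dimensions $f_n(x)=0$ for large $n$. Hence $\eta=0$, and then $\xi=0$. In the standard representation, $\sum_{n\ge0}2^{-n}\be_n\otimes\be_n$ is annihilated by every $B_i$.
\end{proof}

The next sections need spare variables. Let $X$ be the free group on $b,d,t_1,\dots,t_4$ and $Y$ the free group on $c,a,s_1,s_2,\dots$. Let $\tPa$ be the quotient of $X*Y$ in which $b$ commutes with $Y$ and $c$ commutes with $X$, and let $\tSq=X\times Y$. A \emph{fresh generator} is one of the $s_i$ that has not yet been used. Lemma~\ref{l:transport} applies in $\tPa$, and there $x$ commutes with $\CC[Y]$. Define $\theta$ by fixing $b$ and $c$ and setting
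\[
 \theta(d)=dbd^{-1},\quad \theta(t_i)=d^{i+1}bd^{-i-1},\quad
 \theta(a)=aca^{-1},\quad \theta(s_i)=a^{i+1}ca^{-i-1}.
\]

\begin{lemma}\label{l:spare}
For $A\in\CC[\tPa]$,
\[
 A\succeq0\text{ over }\tPa\ \Longrightarrow\ \theta(A)\succeq0\text{ over }\Pa\ \Longrightarrow\ \theta(A)\succeq0\text{ over }\Sq,
\]
and the last condition is equivalent to $A\succeq0$ over $\tSq$. The same holds with $\succ$ in place of $\succeq$.
\end{lemma}

\begin{proof}
In $\Pa$ the element $b$ commutes with $\langle a,c\rangle$ and $c$ commutes with $\langle b,d\rangle$, so $\theta:\tPa\to\Pa$ is a homomorphism. In a free group of rank two, the conjugates of one generator by the powers of the other are free. Hence $\theta$ induces an embedding $\tSq\to\Sq$.
\end{proof}

\section{Counter machines as linear systems}\label{s:machines}

We now attach to a counter machine a finite linear system over $\QQ[\tPa]$. Its approximate solutions follow the run of the machine, with an error that grows at most exponentially in time.

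A \emph{counter machine} has finitely many states and finitely many counters with values in $\NN$. Each state carries one instruction. The instruction either increases a counter by one and moves to a specified state, or it is a \emph{test}. A test moves to one specified state if a given counter is zero, and otherwise decreases that counter by one and moves to another specified state. Our machines never stop. On input $m$ the machine starts in a fixed state, with $m$ in the first counter and zero in the others. Counter machines simulate Turing machines \cite{Mi67}. In particular, each recursively enumerable set is the set of inputs on which some machine visits a designated state.

Encode a configuration by a vector $z\in\NN^D$. It has a constant coordinate $z_0=1$, a coordinate $z_j$ for each state $j$, equal to $1$ at the current state and $0$ at the others, and a coordinate for each counter. If the state $j$ tests the counter $z_i$, put
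\[
 \ell_j(z)=z_0-z_j+z_i .
\]
This nonnegative integer vanishes exactly when the machine is in state $j$ and the counter is zero. The configurations $z(n)$ of the run therefore satisfy
\begin{equation}\label{e:run}
 z(n+1)=Mz(n)+\sum_j\,[\ell_j(z(n))=0]\,w_j ,
\end{equation}
where $j$ ranges over the tests. The integer matrix $M$ executes the current instruction as though the tested counter were nonzero, and the integer vector $w_j$ is the correction needed when it is zero. The input enters only through $z(0)$, which is an affine function of $m$.

Fix a rational $0<\kappa\le1$ with
\begin{equation}\label{e:kappa}
 \kappa\Big(\|M\|+\sum_j\|w_j\|\Big)\le\tfrac12 .
\end{equation}
For each test $j$ let $p_j$ and $r_j$ be the values of $h$ at two fresh generators. Given a representation of $\tPa$ on $\cH$ and $\xi\in\cH^D=\CC^D\otimes\cH$, put
\[
 \Phi\xi=M\xi+\sum_jw_j\otimes p_j\xi_0 .
\]
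Then $\Phi$ commutes with $x$ and $\|\kappa\Phi\|\le\frac12$. For $v=(\eta,\xi)\in\cH\oplus\cH^D$ let $R_mv$ be the column consisting of the vectors
\begin{gather}
 z(0)\otimes(1-x)\eta,\qquad \xi-z(0)\otimes\eta-\kappa u\Phi\xi,\label{e:R1}\\
 (x-y)u\Phi\xi,\qquad (y-x/2)a\Phi\xi,\label{e:R2}\\
 p_j\ell_j(\xi),\qquad (1-p_j)\xi_0-r_j\ell_j(\xi)\qquad(j\text{ a test}).\label{e:R3}
\end{gather}
Thus $R_m$ is a matrix over $\QQ[\tPa]$ that depends affinely on $m$.

\begin{proposition}\label{p:stable}
In every unitary representation of $\tPa$, for all $v=(\eta,\xi)$ and all $m,n\in\NN$,
\[
 \big\|f_n(x)\xi-z(n)\otimes\kappa^nu^n\eta\big\|\le 8^{n+1}\|R_mv\| .
\]
\end{proposition}

\begin{proof}
Put $\eps=\|R_mv\|$, $\xi^n=f_n(x)\xi$ and $\eta_n=\kappa^nu^n\eta$. Let $\delta_n$ denote the left-hand side. The first vector in \eqref{e:R1} and the Lipschitz bound on $f_n$ give
\[
 \big\|z(0)\otimes(f_n(x)-[n=0])\eta\big\|\le2^{n+1}\eps .
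\]
Lemma~\ref{l:transport}, together with \eqref{e:R2} and \eqref{e:fn}, gives
\[
 \|f_n(x)u\Phi\xi-u\Phi\xi^{n-1}\|\le2^{n+2}\eps .
\]
Applying the contraction $f_n(x)$ to the second vector in \eqref{e:R1}, we obtain
\begin{equation}\label{e:step}
 \big\|\xi^n-[n=0]\,z(0)\otimes\eta-\kappa u\Phi\xi^{n-1}\big\|\le2^{n+3}\eps .
\end{equation}
As $\xi^{-1}=0$, this shows $\delta_0\le8\eps$.

Next we show that the tests are answered correctly. Fix $n$ and a test $j$, and let $\mu=\ell_j(z(n))\in\NN$. Then $\|\ell_j(\xi^n)-\mu\eta_n\|\le2\delta_n$ and $\|\xi^n_0-\eta_n\|\le\delta_n$. Since $f_n(x)$ commutes with $p_j$ and $r_j$, the vectors \eqref{e:R3} still have norm at most $\eps$ when $\xi$ is replaced by $\xi^n$. If $\mu\ge1$, the first of them gives $\|p_j\eta_n\|\le\eps+2\delta_n$. If $\mu=0$, the second gives $\|(1-p_j)\eta_n\|\le\eps+3\delta_n$. In both cases
\[
 \big\|p_j\eta_n-[\mu=0]\,\eta_n\big\|\le\eps+3\delta_n .
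\]
By \eqref{e:run} and \eqref{e:kappa} it follows that
\[
 \big\|\kappa u\Phi(z(n)\otimes\eta_n)-z(n+1)\otimes\eta_{n+1}\big\|\le\tfrac12(\eps+3\delta_n).
\]
Replacing $z(n)\otimes\eta_n$ by $\xi^n$ costs at most $\frac12\delta_n$. Now \eqref{e:step} at time $n+1$ yields
\[
 \delta_{n+1}\le2\delta_n+\big(2^{n+4}+\tfrac12\big)\eps,
\]
and $\delta_n\le8^{n+1}\eps$ follows by induction.
\end{proof}

To pass from matrices to scalar polynomials, let $U$ be the column with entries $U_0,\dots,U_D$, where $U_1,\dots,U_D$ are the values of $h$ at fresh generators and $U_0=1-U_1-\dots-U_D$. The entries sum to $1$, so $U:\cH\to\cH\oplus\cH^D$ is injective in every representation.

\begin{lemma}\label{l:model}
For each $m$, the standard representation extends to a representation of $\tSq$ in which the vector $v=(\eta,\xi)$ given by
\[
 \eta=\be_0\otimes\be_0,\qquad \xi=\sum_{n\ge0}\kappa^n z(n)\otimes\be_n\otimes\be_n
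\]
satisfies $R_mv=0$ and lies in the range of $U$.
\end{lemma}

\begin{proof}
The series converges, since $\kappa^n\|z(n)\|\le2^{-n}\|z(0)\|$ by \eqref{e:run} and \eqref{e:kappa}. Let $p_j$ and $r_j$ be diagonal on the second factor. With $\mu=\ell_j(z(n))$, their $n$th entries are $1$ and $0$ if $\mu=0$, and $0$ and $1/\mu$ otherwise. Then the vectors \eqref{e:R3} vanish, and
\[
 \Phi\xi=\sum_{n\ge0}\kappa^nz(n+1)\otimes\be_n\otimes\be_n .
\]
So the vectors \eqref{e:R1} vanish, and by \eqref{e:standard} so do the vectors \eqref{e:R2}.

The $D+1$ coordinates of $v$ have the form $\sum_n\alpha_{in}\be_n\otimes\be_n$, with $\alpha_{in}\ge0$ and $\alpha_n:=\sum_i\alpha_{in}>0$ for $n\ge0$. For $i\ge1$ let $U_i$ be diagonal on the second factor with entries $\alpha_{in}/\alpha_n$. Then $U$ maps $\sum_n\alpha_n\be_n\otimes\be_n$ to $v$. The unused generators act trivially.
\end{proof}

\begin{theorem}\label{t:Pi1}
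Let $S$ be a $\Pi^0_1$ set. There are polynomials $A(m)$ and $A'(m)$ of degree at most two in $m$, with self-adjoint coefficients in $\QQ[\tPa]$, such that the following holds.
\begin{enumerate}[\rm(a)]
\item If $m\in S$, then $A(m)$ is positive over $\tPa$, and $A'(m)$ is not strictly positive over $\tSq$.
\item If $m\notin S$, then $A(m)$ is not positive over $\tSq$, and $A'(m)$ is strictly positive over $\tPa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a machine that visits the state $\omega$ exactly on the inputs $m\notin S$. Put $Tv=x^4\xi_\omega$ and
\[
 A(m)=U^*(2^{16}R_m^*R_m-T^*T)U,\qquad A'(m)=U^*(R_m^*R_m+T^*T)U .
\]

Let $m\in S$. Then $z_\omega(n)=0$ for all $n$. Proposition~\ref{p:stable} and \eqref{e:sum} give, in every representation of $\tPa$,
\[
 \|Tv\|\le\sum_{n\ge0}16^{1-n}\,8^{n+1}\|R_mv\|=2^8\|R_mv\| .
\]
Hence $A(m)\succeq0$. The vector of Lemma~\ref{l:model} satisfies $R_mv=0$ and $Tv=0$, so $A'(m)$ is not strictly positive over $\tSq$.

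Let $m\notin S$, say $z_\omega(n)=1$. Now the vector of Lemma~\ref{l:model} satisfies $R_mv=0$ and $Tv\ne0$, so $A(m)$ is not positive over $\tSq$. Finally, suppose $R_mv=0$ and $Tv=0$ in a representation of $\tPa$. Then $\xi_\omega\in\ker x$, and Proposition~\ref{p:stable} gives $\kappa^nu^n\eta=f_n(x)\xi_\omega=0$. Thus $\eta=0$ and $\xi=\kappa u\Phi\xi$, which forces $\xi=0$. Since $U$ is injective, $A'(m)\succ0$.
\end{proof}

\section{Infinitely many games in one inequality}\label{s:games}

In this section we work over $\tSq$, where all of $X$ commutes with $Y$. The extra commutation allows the machine to impose a computable sequence of operator relations. We choose relations that describe nonlocal games.

A \emph{game} consists of finite sets of questions $i$ and answers $\alpha$, a rational probability distribution on pairs $(i,i')$, and a set of \emph{losing} quadruples $(i,i',\alpha,\alpha')$. Only pairs of positive probability occur in losing quadruples. A \emph{commuting strategy} consists of a unit vector $\psi$ and positive operators $P_{i\alpha}$, $Q_{i\alpha}$ such that $\sum_\alpha P_{i\alpha}=\sum_\alpha Q_{i\alpha}=1$ and each $P_{i\alpha}$ commutes with each $Q_{i'\alpha'}$. It answers $(i,i')$ by $(\alpha,\alpha')$ with probability $\langle P_{i\alpha}Q_{i'\alpha'}\psi,\psi\rangle$. We use Lin's theorem for synchronous games \cite[Theorem 1.1 and Section 6.3.1]{Lin25}, with perfect synchronous strategies written in the tracial form of \cite{PSSTW16}.

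\begin{theorem}[Lin]\label{t:Lin}
From a Turing machine one can compute a game with the following properties. If the machine halts, every commuting strategy loses with probability at least $\frac12$. If it does not halt, there are projections $P_{i\alpha}$ in a von Neumann algebra with a faithful normal tracial state such that $\sum_\alpha P_{i\alpha}=1$ for all $i$, and $P_{i\alpha}P_{i'\alpha'}=0$ for all losing quadruples.
\end{theorem}

Let $F\le Y$ be generated by four fresh generators $g_1,\dots,g_4$. Let $\beta\mapsto\widetilde\beta$ be the linear anti-homomorphism $\CC[F]\to\CC[X]$ with $\widetilde g_l=t_l$. For commuting unitaries $g,t$ we have $\|(g^{-1}-t^{-1})\eta\|=\|(g-t)\eta\|$. Moving one letter at a time from $Y$ to $X$ therefore gives
\begin{equation}\label{e:mirror}
 \|(w-\widetilde w)\eta\|\le|w|\,\max_l\|(g_l-t_l)\eta\|\qquad(w\in F).
\end{equation}

\begin{lemma}\label{l:relations}
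Let $S$ be as in \eqref{e:Pi2}. From $m$ and $k$ one can compute a finite set $\cR_{m,k}\subseteq\ZZ[F]$, an element $q_k\in\ZZ[F]$ and an integer $\Lambda_{m,k}$ with the following properties.
\begin{enumerate}[\rm(a)]
\item Let $m\in S$. If a vector $\eta$ in a representation of $\tSq$ satisfies $\|(g_l-t_l)\eta\|\le\eps$ for all $l$ and $\|\beta\eta\|\le\eps$ for all $\beta\in\cR_{m,k}$, then $\|q_k\eta\|\le\Lambda_{m,k}\eps$.
\item Let $m\notin S$. Then $F$ has a unitary representation in a von Neumann algebra $\cN$ with a faithful normal tracial state in which every element of every $\cR_{m,k}$ vanishes, but some $q_k$ does not.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the game attached to $\mathsf T_{m,k}$ and number its pairs $(i,\alpha)$ by distinct integers $\nu=\nu(i,\alpha)\ge0$. Put
\[
 E_{i\alpha}=h(g_1^{-\nu}g_2g_1^{\nu}),\qquad E_i=\sum_\alpha E_{i\alpha},\qquad
 q_k=2^8\,h(g_3)\,h\big(g_1^{-2^k}g_4g_1^{2^k}\big).
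\]
Let $\cR_{m,k}$ consist of the elements
\[
 E_{i\alpha}q_k-q_kE_{i\alpha},\qquad(1-E_i)q_k,\qquad E_{i\alpha}E_{i'\alpha'}q_k,
\]
the last for losing quadruples only. The factor $2^8$ makes all coefficients integral.

(a) Put $\psi=q_k\eta$. Write $\approx$ for equality up to a vector of norm at most $C\eps$, with $C$ computable from the game. By \eqref{e:mirror},
\[
 E_{i\alpha}\psi\approx q_kE_{i\alpha}\eta\approx q_k\widetilde E_{i\alpha}\eta=\widetilde E_{i\alpha}\psi .
\]
Hence $E_i\psi\approx\psi\approx\widetilde E_i\psi$, and $E_{i\alpha}\widetilde E_{i'\alpha'}\psi\approx0$ for losing quadruples.

Let $\varphi(t)=\max(1,t)^{-1/2}$. For fixed $i$, the positive operators $\varphi(E_i)E_{i\alpha}\varphi(E_i)$ have sum $1-(1-E_i)_+$. Add $(1-E_i)_+$ to one of them and call the resulting operators $P_{i\alpha}$. Construct $Q_{i\alpha}$ from the $\widetilde E_{i\alpha}$ in the same way. Both $|\varphi(t)-1|$ and $(1-t)_+$ are at most $|t-1|$. Therefore
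\[
 \psi':=\varphi(E_i)\varphi(\widetilde E_{i'})\psi\approx\psi,\qquad (1-E_i)_+\psi\approx0\approx(1-\widetilde E_{i'})_+\psi .
\]
It follows that $\langle P_{i\alpha}Q_{i'\alpha'}\psi,\psi\rangle$ differs from $\langle E_{i\alpha}\widetilde E_{i'\alpha'}\psi',\psi'\rangle$ by at most $C\eps\|\psi\|$. For a losing quadruple the latter number is itself at most $C\eps\|\psi\|$. Since $\mathsf T_{m,k}$ halts, Theorem~\ref{t:Lin} gives $\frac12\|\psi\|^2\le C'\eps\|\psi\|$ with $C'$ computable from the game. Take $\Lambda_{m,k}\ge2C'$.

(b) Choose $k$ so that $\mathsf T_{m,k}$ does not halt, and let $P_{i\alpha}\in\cN_0$ be the projections of Theorem~\ref{t:Lin}. Let $N$ be a power of two larger than $2^k$ and all $\nu(i,\alpha)$. Put $\cN=M_N(\cN_0)$, with indices modulo $N$, and let $g_1$ be the cyclic shift $\be_\nu\mapsto\be_{\nu+1}$. Let $h(g_2)$ be diagonal with $P_{i\alpha}$ in position $\nu(i,\alpha)$ and zero elsewhere. Let $h(g_3)$ and $h(g_4)$ be the diagonal matrix units in positions $0$ and $2^k$.

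Then $q_k$ is $2^8$ times the matrix unit in position $0$, and $E_{i\alpha}$ is diagonal with $P_{i\alpha}$ in that position. So the elements of $\cR_{m,k}$ vanish. For $k'\ne k$ we have $2^{k'}\not\equiv2^k\pmod N$. Hence $q_{k'}=0$, and the elements of $\cR_{m,k'}$ vanish too.
\end{proof}

\begin{theorem}\label{t:Pi2}
For each $\Pi^0_2$ set $S$ there is a polynomial $A(m)$ of degree at most two in $m$, with self-adjoint coefficients in $\QQ[\tSq]$, such that $A(m)\succeq0$ if and only if $m\in S$.
\end{theorem}

\begin{proof}
\emph{The machine.} Consider the following matrices over $\ZZ[F]$, each of norm at most $2$:
\[
 \begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
 \begin{pmatrix}g_l^{\pm1}&0\\0&1\end{pmatrix},\qquad
 \begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.
\]
Given $\beta,\beta'\in\ZZ[F]$, one can compute a product of them that takes the column $(1,\beta)^T$ to $(1,\beta')^T$. Indeed, one builds a word in the first coordinate, adds it to or subtracts it from the second, erases it, and repeats.

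Suppose each state $j$ of a counter machine is labelled by one of these matrices, $\Theta_j$. If $j(n)$ is the state at time $n$, define
\[
 W(0)=(1,0)^T,\qquad W(n+1)=\Theta_{j(n)}W(n).
\]
The entries of $W(n)$ have degree at most $n$ and $\ell^1$-norm at most $2^n$. Choose a labelled machine with two distinguished states $\mathsf{check}$ and $\mathsf{report}$ that behaves as follows on input $m$. For $k=0,1,2,\dots$ in turn, it visits $\mathsf{check}$ once for each $\beta\in\cR_{m,k}$, at a time $n$ with $W_2(n)=\beta$. It then visits $\mathsf{report}$ at a time $n_k$ with
\[
 W_2(n_k)=q_k,\qquad n_k\ge\Lambda_{m,k},
\]
idling first if necessary. It visits these two states at no other times. Such a machine exists because all the data are computable; the states used for internal computation are labelled by the identity.

\emph{The system.} Let $\Omega=(\Omega_1,\Omega_2)^T$, where each entry has the form
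\[
 \tfrac12(g+g^{-1})+\tfrac12(g'-g'^{-1})
\]
with fresh generators $g,g'$. Every contraction in a von Neumann algebra has this form for suitable unitaries in that algebra. Append to the column $R_mv$ of Section~\ref{s:machines} the vectors
\begin{gather}
 (g_l-t_l)\eta,\qquad(\Omega-W(0))\eta,\label{e:R4}\\
 (a^{-1}g_la-g_l)\xi_0,\qquad(2a^{-1}\Omega a-\Theta_j\Omega)\xi_j,\qquad\Omega_2\,\xi_{\mathsf{check}},\label{e:R5}
\end{gather}
for all $l$ and all states $j$. Call the result $\widehat R_mv$. Put $Tv=x^s\Omega_2\,\xi_{\mathsf{report}}$ and
\[
 A(m)=U^*\big(L^2\widehat R_m^*\widehat R_m-T^*T\big)U .
\]
The integers $s$ and $L$ are chosen below and do not depend on $m$.

\emph{The case $m\in S$.} Fix a representation and a vector $v=(\eta,\xi)$, and put $\eps=\|\widehat R_mv\|$. Write $\zeta\approx_n\zeta'$ if $\|\zeta-\zeta'\|\le C^{n+1}\eps$. The integer $C$ depends only on the machine and will be enlarged finitely many times.

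For a matrix $\rho$ over $\CC[Y]$ let $\rho^{(n)}=a^{-n}\rho a^n$. A column $\rho$ commutes with $x$ and $d$, so $\|\rho u^n\eta\|=\|\rho^{(n)}\eta\|$, and Proposition~\ref{p:stable} gives, for each coordinate $j$,
\begin{equation}\label{e:local}
 \Big|\,\|f_n(x)\rho\xi_j\|-z_j(n)\kappa^n\|\rho^{(n)}\eta\|\,\Big|\le8^{n+1}\|\rho\|\,\eps .
\end{equation}
Thus $\rho^{(n)}\eta\approx_n0$ whenever $\rho\xi_j$ appears in \eqref{e:R5} and $z_j(n)=1$.

The first vector in \eqref{e:R5} gives $g_l^{(n+1)}\eta\approx_ng_l^{(n)}\eta$. Summing and using \eqref{e:R4}, we get
\begin{equation}\label{e:constant}
 (g_l^{\pm1})^{(n)}\eta\approx_nt_l^{\pm1}\eta .
\end{equation}
With $\Theta=\Theta_{j(n)}$, the second vector gives $\Omega^{(n+1)}\eta\approx_n\frac12\Theta^{(n)}\Omega^{(n)}\eta$. Apply the tilde to $W(n)$ entrywise. Since $X$ commutes with $Y$, \eqref{e:constant} shows that the $i$th entry of $\Theta^{(n)}\widetilde W(n)\eta$ is
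\[
 \sum_{i'}\widetilde W_{i'}(n)\,\Theta^{(n)}_{ii'}\eta\approx_n\sum_{i'}\widetilde W_{i'}(n)\,\widetilde\Theta_{ii'}\eta=\widetilde W_i(n+1)\eta .
\]
As $\|\frac12\Theta^{(n)}\|\le1$, the numbers $\gamma_n=\|\Omega^{(n)}\eta-2^{-n}\widetilde W(n)\eta\|$ satisfy
\[
 \gamma_0\le\eps,\qquad \gamma_{n+1}\le\gamma_n+C^{n+1}\eps .
\]
Summing again and using \eqref{e:mirror}, we obtain
\begin{equation}\label{e:register}
 2^n\Omega^{(n)}\eta\approx_nW(n)\eta .
\end{equation}

The third vector in \eqref{e:R5} gives $\Omega_2^{(n)}\eta\approx_n0$ at each visit to $\mathsf{check}$. By \eqref{e:register}, $\beta\eta\approx_{n_k}0$ for all $\beta\in\cR_{m,k}$. Lemma~\ref{l:relations}(a) and the bound $\Lambda_{m,k}\le n_k\le2^{n_k}$ now give $q_k\eta\approx_{n_k}0$. By \eqref{e:register} once more, $\Omega_2^{(n)}\eta\approx_n0$ at each visit to $\mathsf{report}$. At all other times $z_{\mathsf{report}}(n)=0$. So \eqref{e:local} yields
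\[
 \|f_n(x)\Omega_2\,\xi_{\mathsf{report}}\|\le C^{n+1}\eps\qquad(n\ge0).
\]
For this final value of $C$, choose $s$ with $2^s\ge2C$ and put $L=2^{s+1}C$. Then \eqref{e:sum} gives $\|Tv\|\le L\eps$. Hence $A(m)\succeq0$.

\emph{The case $m\notin S$.} Take $\cN$ from Lemma~\ref{l:relations}(b). Tensor the representation of Lemma~\ref{l:model} with $L^2(\cN)$, and the vector $v$ with $1\in L^2(\cN)$. Let $g_l$ and $t_l$ act as left and right multiplication by the image of $g_l$ in $\cN$. Let $\Omega_i$ be diagonal on the second copy of $\ell^2(\ZZ)$, with $n$th entry the left multiplication by the contraction $2^{-n}W_i(n)$. The actions of $X$ and $Y$ commute, and $v$ is still in the range of $U$.

The vectors \eqref{e:R4} and the first two vectors in \eqref{e:R5} vanish by construction. The third vanishes because every element of every $\cR_{m,k}$ is zero in $\cN$. Thus $\widehat R_mv=0$. If $q_k\ne0$ in $\cN$, then $Tv$ has a nonzero component along $\be_{n_k}\otimes\be_{n_k}$. Hence $A(m)$ is not positive.
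\end{proof}

\section{Proofs of the main results}\label{s:proofs}

We first collect the negative statements in a form that applies to any ambient group.

\begin{proposition}\label{p:wild}
Let $G$ be a finitely generated group containing $\Pa$ or $\Sq$. Then every $\Pi^0_1$ set is represented over $G$, and {\rm(ii)--(vi)} of Theorem~\ref{t:main} all fail. If $G$ contains $\Sq$, then every $\Pi^0_2$ set is represented over $G$.
\end{proposition}

\begin{proof}
Let $S$ be $\Pi^0_1$. By Theorem~\ref{t:Pi1} and Lemma~\ref{l:spare},
\[
 \theta(A(m))\succeq0\iff m\in S,\qquad\theta(A'(m))\succ0\iff m\notin S,
\]
over $\Pa$ and over $\Sq$, and hence over $G$. Clearing denominators shows that $S$ is represented. A nonrecursive $S$ refutes (ii) and (iii).

If (iv) held, the real $m$ with $A_0+mA_1+m^2A_2\succeq0$ would form a finite union of points and intervals. Every represented set would then be finite or cofinite, so (iv) fails. Condition (vi) implies (iv) by the Tarski--Seidenberg theorem, so it fails too. Condition (v) fails by Proposition~\ref{p:infinite}. The last assertion follows from Theorem~\ref{t:Pi2} and the embedding $\theta:\tSq\to\Sq$.
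\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

If (i) fails, then $G_\Gamma$ contains $\Pa$ or $\Sq$, and Proposition~\ref{p:wild} applies.

Suppose (i) holds. By Corollary~\ref{c:tame} it suffices to show that $G_\Gamma$ has bounded quadrature, which we do by induction on the number of vertices. If $\Gamma$ is disconnected, $G_\Gamma$ is the free product of the groups of its components.

If $\Gamma$ is connected, then a vertex $v$ of maximal degree is adjacent to all the others \cite{Wo65}. Indeed, otherwise there is a path $v,v',v''$ with $v''\neq v$ not adjacent to $v$. Since $\deg v\ge\deg v'$, some neighbor $w\ne v'$ of $v$ is not adjacent to $v'$. Then $w,v,v',v''$ induce a path or a cycle, contrary to (i). Hence $G_\Gamma=G_{\Gamma\setminus v}\times\ZZ$. In both cases Proposition~\ref{p:closure} completes the induction. \qed

\subsection{Proof of Theorem~\ref{t:sets}}

Part (a) follows from Theorem~\ref{t:main}(iv), as in the proof of Proposition~\ref{p:wild}. That proposition also gives the representations claimed in (b) and (c), and with them the hardness of positivity. It remains to prove the upper bounds.

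Let $\Gamma$ be chordal. By \cite[Proposition 6.14]{FFW26}, the representations of $G_\Gamma$ that factor through finite quotients are dense in its unitary dual. So a polynomial that is not positive fails to be positive semidefinite in some finite dimension. Each dimension can be checked by Tarski's theorem. Hence positivity is a $\Pi^0_1$ condition.

For any $\Gamma$, we have $A\succeq0$ if and only if $A+\frac1k$ is a sum of hermitian squares for every $k\ge1$ \cite[Corollary 1.11]{KLM25}. The word problem in $G_\Gamma$ is solvable, so the existence of such a sum of a given degree is decidable, again by Tarski's theorem. Hence positivity is a $\Pi^0_2$ condition. \qed

\subsection{Proof of Corollary~\ref{c:Artin}}

An Artin group that is not subgroup separable contains $\Pa$ or $\Sq$ \cite{Fo24,GNB24}, so Proposition~\ref{p:wild} applies to it. A subgroup separable Artin group is obtained from Artin groups of rank at most two by free products and direct products with $\ZZ$ \cite{AL21}. An Artin group of rank at most two is free or has a subgroup of finite index isomorphic to some $\FF_n\times\ZZ$. Now apply Proposition~\ref{p:closure} and Corollary~\ref{c:tame}. \qed

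\section{Examples}\label{s:examples}

We close with some familiar groups on either side of the dividing line.

\begin{example}[Braid groups]
The group $B_3$ has the pure braid group $\FF_2\times\ZZ$ as a subgroup of finite index, so it has bounded quadrature. The group $B_4$ contains $\Pa$ \cite{GNB24}. Thus positivity in all unitary representations of $B_n$ is decidable exactly when $n\le3$.
\end{example}

\begin{example}[Bell algebras]
The group $\ZZ_2^{*k}\times\ZZ_2^{*l}$ describes two parties with $k$ and $l$ binary measurements, and is the setting of the Bell certificates in \cite{KLM25}. If $\min(k,l)\le2$, it has a subgroup of finite index that is free or of the form $\FF_n\times\ZZ$, and positivity is decidable. If $k,l\ge3$, it contains $\Sq$. Positivity is then $\Pi^0_2$-complete, even on the integral span of three fixed polynomials.
\end{example}

\begin{example}[One relation]
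The group $\langle b,t\mid b\cdot tbt^{-1}=tbt^{-1}\cdot b\rangle$ contains $\Pa$ \cite{Gr20}. So positivity is undecidable for polynomials in two unitaries subject to a single relation.
\end{example}

\begin{example}[Regular representations]
In Lemma~\ref{l:model} the generators $a$ and $d$ act as shifts, all others act diagonally, and only a fixed finite set of them is used. Those representations therefore factor through a homomorphism from $\tSq$ onto $(\ZZ^k\wr\ZZ)^2$ for some $k$. Since $\ZZ^k\wr\ZZ$ embeds in $\ZZ\wr\ZZ$, the proof of Theorem~\ref{t:Pi1} shows that every $\Pi^0_1$ set is represented over $(\ZZ\wr\ZZ)^2$. This group is amenable, so positivity over it is the same as positivity in its regular representation. Hence positivity of integral convolution operators on $\ell^2(G)$ is undecidable for every finitely generated group $G$ containing $(\ZZ\wr\ZZ)^2$. Thompson's group $F$ is one such group.
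\end{example}

\end{document}
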